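# SHARP COMPLEXITY OF INCREMENTAL GRADIENT-FREE METHODS WITH A CONSTANT STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental gradient-free methods minimize a sum of $m$ convex $L$-Lipschitz functions on $\mathbb R^d$ by letting one agent at a time take a Gaussian forward-difference step. At a kink of that agent's function the oracle can have second moment of order $d^2L^2$. We ask whether the agents can keep passing the iterate onto each other's kinks. Let the stepsize $\alpha$ be constant and the smoothing parameters be at most $\alpha L$. Without constraints, we prove that the second moment averaged over the first $T\ge d$ steps is $\mathcal O(dL^2)$ for every order fixed in advance, uniformly in $m$. An adaptive order loses at most a factor $\mathcal O(\log m)$. On a feasible set of aspect ratio $\kappa$, starting within distance $R$ of a solution, the cyclic and randomized methods reach expected error $\epsilon$ in
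$$\mathcal O\big((m+d\min\{\kappa,d\})\,m^2L^2R^2/\epsilon^2\big)\quad\text{and}\quad \mathcal O\big(d\min\{\kappa,d\}\,m^2L^2R^2/\epsilon^2\big)$$
steps. When $d$, $\kappa$ and $mLR/\epsilon$ exceed an absolute constant, we give matching lower bounds for the individual iterates, valid for every constant stepsize and every common smoothing parameter. Projecting only once every $d$ steps removes the factor $\min\{\kappa,d\}$ on every closed convex set.

*Key words and phrases.* Incremental method, gradient-free method, forward difference, iteration complexity, lower bound.

## 1. Introduction

Many estimation and learning problems over networks ask for a minimizer of a sum of $m$ convex functions, each known to a single agent. In an incremental method one iterate travels through the network, and the agent holding it takes a step using its own function. Nedić and Bertsekas [7] analyzed such methods with subgradient steps, in cyclic and in randomized order. Li et al. [5] replaced the subgradient by the Gaussian forward difference of Nesterov and Spokoiny [8], so that only function values are needed. For their cyclic algorithm CIGF and randomized algorithm RIGF they gave the complexities $\mathcal O(d^2m^3/\epsilon^2)$ and $\mathcal O(d^2m^2/\epsilon^2)$ in dimension $d$.

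The factor $d^2$ comes from the second moment of the oracle. It appears in [8] and is the factor recorded for nonsmooth functions in the recent survey [3]. Duchi et al. [2] observed that this moment bound is attained by the Euclidean norm at the origin. They obtained the optimal factor $d$ for smooth components. For nonsmooth ones they obtained $d\log d$ by adding a second random perturbation, which moves the query away from the kinks. Shamir [9] removed the logarithm, for arbitrary sequences of functions, by using a central difference. Wang et al. [11] lowered the number of iterations with another smoothing scheme that uses order $d$ samples per iteration. Each of these nonsmooth results changes the oracle.

We keep the oracle and ask a question raised by the incremental setting. Every agent has its own kinks, and it receives the iterate from agents with different functions. *Can the order of the agents keep the iterate on a kink of whoever moves next, and what is the true complexity of CIGF and RIGF?* A step taken at a kink raises the cost of the agent that takes it. This gives no direct control when the next agent has another cost function. We therefore construct, backward in time, a sequence of Lipschitz potentials that accounts for the kinks of all future agents.

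The paper is organized as follows. Section 2 describes the problem and the oracle. Section 3 bounds the second moment along the trajectory for an arbitrary order. Section 4 treats the cyclic and randomized orders, Section 5 proves lower bounds, and Section 6 concludes. All components are convex and globally $L$-Lipschitz, the stepsize $\alpha$ is constant, and the upper bounds use smoothing parameters at most $\alpha L$. Compared with [5], the factors $d^2m^3$ and $d^2m^2$ become $(m+d\min\{\kappa,d\})m^2$ and $d\min\{\kappa,d\}m^2$, where $\kappa$ is the aspect ratio of the feasible set. These factors are sharp for the expected error of the iterates when $d$, $\kappa$ and the inverse relative accuracy exceed an absolute constant. Compared with [2, 9], the optimal two-point regret on a ball is obtained from the unmodified forward difference, for every sequence of such losses fixed in advance.

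## 2. Problem and gradient-free oracle

This section fixes the notation and collects the facts about the oracle that we use.

### 2.1. Problem

We consider
$$\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$
where $X\subseteq\mathbb R^d$ is closed and convex. The solution set $X^*$ is assumed nonempty, and $F^*$ is the optimal value. The starting point $x_0\in X$ satisfies $\operatorname{dist}(x_0,X^*)\le R$. Gaussian queries leave $X$, so we impose the following condition throughout.

**Assumption 1.** *Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$ for the Euclidean norm $\|\cdot\|$.*

We say that $X$ has *aspect ratio at most $\kappa$* if
$$B(x^c,r)\subseteq X\subseteq B(x^c,\kappa r)\tag{2}$$
for some center $x^c$ and radius $r>0$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

### 2.2. Gradient-free oracle

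Let $u$ be a standard Gaussian vector in $\mathbb R^d$ and let $\mu>0$. Put $f^\mu(x)=Ef(x+\mu u)$ and
$$s(x,u)=\frac{f(x+\mu u)-f(x)}{\mu},\qquad g(x,u)=s(x,u)u,\qquad b(x)=Es(x,u).$$
The number $b(x)$ measures how strongly $f$ bends near $x$.

**Lemma 2.1.** *Let $f$ be convex and $L$-Lipschitz on $\mathbb R^d$. For all $x,y$:*

(i) *$0\le b(x)\le L\sqrt d$, $\ Eg=\nabla f^\mu(x)$ and $\|\nabla f^\mu(x)\|\le L$;*

(ii) *$\langle\nabla f^\mu(x),x-y\rangle\ge f(x)-f(y)-\mu L\sqrt d$;*

(iii) *$E(s-b)^2\le L^2$ and $P(|s-b|>a)\le2e^{-a^2/(2L^2)}$ for $a>0$;*

(iv) *$(d-2)b^2\le E\|g\|^2\le 2db^2+14dL^2$.*

*Proof.* Parts (i) and (ii) are standard [8, 5]. Since $s(x,\cdot)$ is $L$-Lipschitz, (iii) consists of the Gaussian Poincaré and concentration inequalities [1]. The tail bound gives $E(s-b)^4\le16L^4$. Together with $E\|u\|^4\le3d^2$, this proves the upper bound in (iv). For $d\ge3$, the Cauchy–Schwarz inequality gives $b^2\le E[s^2\|u\|^2]\,E\|u\|^{-2}$, and $E\|u\|^{-2}=1/(d-2)$. □

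## 3. Incremental gradient-free method with arbitrary order

We first state a scheme that contains both algorithms of [5] with a constant stepsize. We then bound the second moment of its oracle.

> **Algorithm IGF**
>
> **Initialization:** Choose $x_0\in X$, a stepsize $\alpha>0$, smoothing parameters $\mu_{i,t}>0$ and an integer projection period $p\ge1$. Set $t=0$.
>
> **Step 1:** Select an agent $i_t$.
>
> **Step 2:** Draw a standard Gaussian vector $u_t$. Compute $s_t=s(x_t,u_t)$ and $g_t=s_tu_t$ for the function $f_{i_t}$ and the parameter $\mu_{i_t,t}$.
>
> **Step 3:** Put $\tilde x_{t+1}=x_t-\alpha g_t$. Set $x_{t+1}=\Pi_X[\tilde x_{t+1}]$ if $p$ divides $t+1$, and $x_{t+1}=\tilde x_{t+1}$ otherwise.
>
> **Step 4:** Increase $t$ by one and return to Step 1.

Here $\Pi_X$ is the Euclidean projection. For $p=1$, the order $1,\dots,m,1,\dots,m,\dots$ gives CIGF, and independent uniform indices give RIGF.

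Let $\mathcal F_t$ contain everything determined before $u_t$ is drawn, including $i_t$. The vector $u_t$ is independent of $\mathcal F_t$. We call the order *$q$-adaptive* if $i_t\in A_t$, where the sets $A_t$ have at most $q$ elements and are $\mathcal F_0$-measurable. Every order is $m$-adaptive. An order that is deterministic, or is drawn in advance independently of the directions, has $q=1$. This covers CIGF and RIGF. We write
$$b_t=E[s_t\mid\mathcal F_t],\qquad G_t=E\|g_t\|^2,\qquad S_T=\sum_{t=0}^{T-1}G_t .$$

**Lemma 3.1.** *If $a$ is a multiple of $p$ and $t>a$, then*
$$\big(E\|x_t-x_a\|^2\big)^{1/2}\le\big(E\|\tilde x_t-x_a\|^2\big)^{1/2}\le2\alpha L(t-a)+\alpha\Big(\sum_{l=a}^{t-1}G_l\Big)^{1/2}.$$

*Proof.* The first inequality holds because $x_a\in X$. Put $D_a=0$ and $D_l^2=E\|\tilde x_l-x_a\|^2$ for $l>a$. Lemma 2.1(i) gives $D_{l+1}^2\le D_l^2+2\alpha LD_l+\alpha^2G_l$. Hence $D=\max_{a\le l\le t}D_l$ satisfies $D^2\le2\alpha L(t-a)D+\alpha^2\sum_{l=a}^{t-1}G_l$, which implies the claim. □

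The next lemma is the main tool. Given a potential for the time after a step, it produces a potential for the time before it and gains a multiple of $b^2$. For $\varphi:\mathbb R^d\to\mathbb R$, write $Z(\varphi)=\int e^{-\varphi(x)}dx$.

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. Let $f$ be convex and $1$-Lipschitz, let $0<\mu\le1$, and let $\varphi$ be $1$-Lipschitz with $Z(\varphi)<\infty$. Then there is a $1$-Lipschitz function $\psi$ such that $Z(\psi)\le Z(\varphi)$ and*
$$\psi(y)+\tfrac18b(y)^2\le E\varphi\big(y-s(y,u)u\big)+C_1\qquad\text{for all }y\in\mathbb R^d.\tag{3}$$

*Proof.* For integers $j\ge1$ define
$$H_j(x,u,\tau)=-\varphi(x-\tau u)+\tfrac13\big(f(x-\tau u)-f(x)\big)-(\tau-j)^2,\qquad M_j(x)=E\sup_{\tau\in\mathbb R}e^{H_j(x,u,\tau)}.$$
We bound the integral of $M_j$ from above and its values from below.

*Step 1: the integral of $M_j$.* As a function of $\tau$, $H_j$ is locally Lipschitz and tends to $-\infty$ at both ends. Therefore
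$$\sup_\tau e^{H_j}\le\int|\partial_\tau H_j|\,e^{H_j}\,d\tau .$$
Put $z=x-\tau u$. By the theorems of Rademacher and Fubini, for almost every $(x,u,\tau)$,
$$\partial_\tau H_j=\langle v(z),u\rangle-2(\tau-j),\qquad v=\nabla\varphi-\tfrac13\nabla f,\qquad\|v\|\le\tfrac43 .$$
Convexity gives $f(z)-f(x)\le-\tau\langle\nabla f(z),u\rangle$. Changing the variable from $x$ to $z$ and using Tonelli's theorem, we obtain
$$\int M_j\le\iint e^{-(\tau-j)^2-\varphi(z)}\,E\Big[\big(|\langle v(z),u\rangle|+2|\tau-j|\big)e^{-\tau\langle\nabla f(z),u\rangle/3}\Big]dz\,d\tau .$$
Recall the Gaussian shift formula
$$E\big[\Psi(u)e^{\langle a,u\rangle}\big]=e^{\|a\|^2/2}E\Psi(u+a).\tag{4}$$
By (4), the inner expectation is at most $e^{\tau^2/18}\big(\frac43+\frac49|\tau|+2|\tau-j|\big)$. Since
$$\frac{\tau^2}{18}-(\tau-j)^2=\frac{j^2}{17}-\frac{17}{18}\Big(\tau-\frac{18j}{17}\Big)^2,$$
it follows that
$$\int M_j(x)\,dx\le Cj\,e^{j^2/17}Z(\varphi).\tag{5}$$

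*Step 2: a step at a kink increases $f$.* Fix $y$ and write
$$s=s(y,u),\qquad\bar s=s(y,-u),\qquad b=b(y),\qquad j=\lfloor b\rfloor+1 .$$
The convex function $\chi(\tau)=f(y-\tau u)-f(y)$ has $\chi(-\mu)=\mu s$, $\chi(0)=0$ and $\chi(\mu)=\mu\bar s$. Hence $\chi(\tau)\ge\tau\bar s$ for $\tau\notin(0,\mu)$, and $\chi(\tau)\ge-\tau s$ for $\tau>0$.

If $s\notin(0,\mu)$, this gives $\chi(s)\ge s\bar s$. If $s\in(0,\mu)$, then $\chi(s)\ge-1$ and $s\bar s\le|\bar s|$. In both cases $\chi(s)\ge s\bar s-|\bar s|-1$. By Lemma 2.1(iii), $E[s\bar s]\ge b^2-1$ and $E|\bar s|\le b+1$. Thus
$$Ef(y-su)-f(y)\ge b^2-b-3\ge j^2-3j-2.\tag{6}$$

*Step 3: the values of $M_j$.* Keep $y,s,j$ as above and fix any $x$. Let $x'$ be the point of the segment $[x,y]$ at distance $\min\{\|y-x\|,j^2/2\}$ from $x$, and put $h=x'-x$.

Formula (4) and Jensen's inequality give $\log Ee^{\Psi(u)}\ge E\Psi(u-a)-\|a\|^2/2$. Apply this with $\Psi=\sup_\tau H_j(x,\cdot,\tau)$ and $a=h/j$, and then choose $\tau=s(y,u)$. The result is
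$$\log M_j(x)\ge EH_j(x,u-h/j,s)-j^2/8 .$$
Now $x-s(u-h/j)=x'-su+(s-j)h/j$. Moreover, $E(s-j)^2\le2$, $\|h\|/j\le j/2$, and $-\varphi+f/3$ is $\frac43$-Lipschitz. Therefore
$$\log M_j(x)\ge-E\varphi(x'-su)+\tfrac13\big(Ef(x'-su)-f(x)\big)-j^2/8-j-2 .$$
Using $\|y-x'\|=\|y-x\|-\|h\|$ and $f(x)\le f(x')+\|h\|$, we get
$$\log M_j(x)\ge-E\varphi(y-su)-\|x-y\|+Q-j^2/8-j-2,$$
where
$$Q=\tfrac23\|h\|+\tfrac13\big(Ef(x'-su)-f(x')\big).$$
If $x'=y$, then (6) gives $Q\ge j^2/3-j-1$. Otherwise $\|h\|=j^2/2$. In that case Jensen's inequality and $\|E[su]\|\le1$ give $Ef(x'-su)\ge f(x')-1$, so the same bound on $Q$ holds. Since $b\le j$, we conclude that
$$-E\varphi(y-su)+\tfrac18b(y)^2-\|x-y\|\le\log M_j(x)-\frac{j^2}{12}+2j+3.\tag{7}$$

*Step 4: the new potential.* Let $U(x)$ be the supremum over $y$ of the left side of (7). Then
$$e^{U}\le\sum_{j\ge1}e^{-j^2/12+2j+3}M_j .$$
Because $1/12>1/17$, (5) gives $\int e^U\le e^{C_1}Z(\varphi)$ for an absolute constant $C_1>0$. In particular, $U$ is finite somewhere. Being a supremum of $1$-Lipschitz functions, it is then finite everywhere and $1$-Lipschitz. Put $\psi=C_1-U$. Then $Z(\psi)\le Z(\varphi)$, and taking $y=x$ in the supremum gives (3). □

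We can now bound the second moment along the trajectory.

**Theorem 3.3.** *Let the order be $q$-adaptive and let all $\mu_{i,t}\le\alpha L$. Suppose that one of the following holds:*

(a) *$X=\mathbb R^d$, and $\Lambda=1+\log q$;*

(b) *$X$ satisfies (2), $p=1$, $\alpha L\le r/(32d)$, and $\Lambda=\kappa+\log q$;*

(c) *$X$ and $p$ are arbitrary, and $\Lambda=1+d/p+\log q$.*

*Then, for every $T\ge1$,*
$$S_T\le C\Lambda dL^2\,(T+\Lambda d).\tag{8}$$

*Proof.* Replace $x$ by $x/(\alpha L)$ and $f_i$ by $f_i(\alpha L\,\cdot)/(\alpha L^2)$. We may then assume $\alpha=L=1$ and $\mu_{i,t}\le1$, with $r\ge32d$ in case (b). By conditioning on $\mathcal F_0$, we may also assume that the sets $A_t$ are deterministic. Write $S=S_T$, which is finite by Lemma 2.1, and put
$$\delta_t=\|x_{t+1}-\tilde x_{t+1}\|,\qquad\Delta=\sum_{t<T}E\delta_t .$$

Define deterministic potentials backward in time, starting from $\varphi_T(x)=\|x-x_0\|$. Given $\varphi_{t+1}$, let $\psi_{i,t}$ be the function provided by Lemma 3.2 for $f_i$ and $\mu_{i,t}$, and set
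$$\varphi_t=\min_{i\in A_t}\psi_{i,t}+\log q .$$
Then $\varphi_t$ is $1$-Lipschitz. Since $e^{-\varphi_t}\le q^{-1}\sum_{i\in A_t}e^{-\psi_{i,t}}$, we also have $Z(\varphi_t)\le Z(\varphi_{t+1})$. By (3),
$$\varphi_t(x_t)+\tfrac18b_t^2\le E\big[\varphi_{t+1}(x_{t+1})+\delta_t\mid\mathcal F_t\big]+C_1+\log q .$$
The Lipschitz property gives $\varphi_0\le\varphi_0(x_0)+\varphi_T$. Hence
$$e^{-\varphi_0(x_0)}Z(\varphi_T)\le Z(\varphi_0)\le Z(\varphi_T),$$
so $\varphi_0(x_0)\ge0$. Summing over $t$, we obtain
$$\frac18\sum_{t<T}Eb_t^2\le(C_1+\log q)T+E\|x_T-x_0\|+\Delta .$$
Lemma 3.1 gives $E\|x_T-x_0\|\le2T+\sqrt S$. With Lemma 2.1(iv), this yields
$$S\le Cd(1+\log q)T+16d\big(\sqrt S+\Delta\big).\tag{9}$$

In case (a), $\Delta=0$ and (8) follows.

In case (b) we use the interior-ball estimate familiar from reflected diffusions [10]. If $\delta_t>0$, test the variational inequality of the projection at the point $x^c+r(\tilde x_{t+1}-x_{t+1})/\delta_t\in X$. This gives $\langle\tilde x_{t+1}-x_{t+1},x_{t+1}-x^c\rangle\ge r\delta_t$. Consequently,
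$$E\|x_{t+1}-x^c\|^2+2rE\delta_t\le E\|\tilde x_{t+1}-x^c\|^2\le E\|x_t-x^c\|^2+2\kappa r+G_t .$$
Sum over $t$ and use $\|x_0-x^c\|^2-\|x_T-x^c\|^2\le2\kappa r\|x_T-x_0\|$. We find
$$\Delta\le3\kappa T+\kappa\sqrt S+\frac S{2r}.$$
Since $r\ge32d$, (9) becomes $S\le C\Lambda dT+32\kappa d\sqrt S+S/4$, which implies (8).

In case (c), $\delta_t=0$ unless $p$ divides $t+1$, and then $\delta_t\le\|\tilde x_{t+1}-x_{t+1-p}\|$. Lemma 3.1 and the Cauchy–Schwarz inequality give $\Delta\le2T+\sqrt{TS/p}$. Substitute this into (9) and use $16d\sqrt{TS/p}\le S/4+256d^2T/p$ to obtain (8). □

For $q=1$, the bound (8) does not depend on $m$, and a new function may appear at every step. The next result shows that an order which observes the iterate does behave differently.

**Proposition 3.4.** *Let $d\ge3$, $1\le\ell\le d$ and $m\ge(121\ell^2)^\ell$. Let $X=\mathbb R^d$, $x_0=0$ and $\mu_{i,t}=\alpha L$. There are components satisfying Assumption 1 and an $m$-adaptive order such that $S_T\ge\ell(d-2)L^2T/242$ for all $T$.*

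*Proof.* Normalize $\alpha=L=1$, and let $y$ consist of the first $\ell$ coordinates of $x$. By the volume bound, there is a $\frac14$-net $a_1,\dots,a_m$ of the ball $\|y\|\le15\ell^2$. Put
$$f_i(x)=\tfrac13\|y-a_i\|+\tfrac23\|y\|,$$
and always select an agent whose $a_i$ is nearest to $y_t$.

We have $f_i(x)-f_i(0)\ge\|y\|/3$, and $|s_t|$ is at most the norm of the $y$-part of $u_t$. Lemma 2.1(ii) in dimension $\ell$ therefore gives
$$E\|y_{t+1}\|^2\le E\|y_t\|^2-\tfrac23E\|y_t\|+2\sqrt\ell+\ell(\ell+2).$$
Hence $T^{-1}\sum_{t<T}E\|y_t\|\le15\ell^2/2$. By Markov's inequality, the event $\|y_t\|\le15\ell^2$ has probability at least $1/2$ on average over $t<T$. On this event,
$$b_t\ge\tfrac13\big(\sqrt{2\ell/\pi}-\tfrac12\big)\ge\sqrt\ell/11 .$$
Lemma 2.1(iv) completes the proof. □

**Remark 1.** For large $m$, Proposition 3.4 allows $\ell$ of order $\min\{d,\log m/\log\log m\}$. Together with the pointwise bound $G_t\le Cd^2L^2$, Theorem 3.3(a) with $q=m$ and $T\ge\Lambda d$ is therefore sharp up to a factor $\log\log m$.

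## 4. Convergence with cyclic and randomized orders

We now turn Theorem 3.3 into complexity bounds. Let $\hat x_t=x_{p\lfloor t/p\rfloor}\in X$ be the most recent projected iterate. For $p=1$, it is $x_t$ itself. We begin with a relation that holds for all orders.

**Lemma 4.1.** *Assume the hypotheses of Theorem 3.3 and let $T\ge\Lambda d$. Let $n\ge1$ be an integer, and let $a(t)\ge0$ be deterministic multiples of $p$ with $t-n\le a(t)\le t$. Then, for every $x\in X$,*
$$\sum_{t<T}E\big[f_{i_t}(x_{a(t)})-f_{i_t}(x)\big]\le\frac{\|x_0-x\|^2}{2\alpha}+C\alpha L^2(n+\Lambda d)T .$$

*Proof.* Expand $\|x_{t+1}-x\|^2\le\|x_t-\alpha g_t-x\|^2$, apply Lemma 2.1(ii), and sum. Since $\mu_{i,t}\le\alpha L$, this gives
$$\sum_{t<T}E\big[f_{i_t}(x_t)-f_{i_t}(x)\big]\le\frac{\|x_0-x\|^2}{2\alpha}+\frac\alpha2S_T+\alpha L^2\sqrt d\,T .$$
By Lemma 3.1, replacing $x_t$ by $x_{a(t)}$ costs at most
$$LE\|x_t-x_{a(t)}\|\le\frac52\alpha nL^2+\frac\alpha{2n}\sum_{l=a(t)}^{t-1}G_l .$$
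Each $G_l$ occurs for at most $n$ values of $t$. The result now follows from (8). □

We first treat the cyclic order.

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.3, and suppose that each cycle $km\le t<(k+1)m$ visits every agent once. If $T=Km\ge\Lambda d$, then*
$$\frac1K\sum_{k<K}EF(\hat x_{km})-F^*\le\frac{mR^2}{2\alpha T}+C\alpha mL^2(m+p+\Lambda d).$$

*Proof.* Apply Lemma 4.1 with $x$ the solution nearest to $x_0$, with $n=m+p$, and with $a(t)=p\lfloor km/p\rfloor$ during cycle $k$. The terms of that cycle add up to $EF(\hat x_{km})-F^*$. □

For the randomized order the term $m$ is absent.

**Theorem 4.3.** *Let the indices be independent, uniform and independent of the directions. Assume the hypotheses of Theorem 3.3 with $q=1$. If $T\ge\Lambda d$, then*
$$\frac1T\sum_{t<T}EF(\hat x_t)-F^*\le\frac{mR^2}{2\alpha T}+C\alpha mL^2(p+\Lambda d).$$

*Proof.* Apply Lemma 4.1 with the same $x$, with $n=p$, and with $a(t)=p\lfloor t/p\rfloor$. Since $i_t$ is independent of $\hat x_t$, the $t$-th term equals $(EF(\hat x_t)-F^*)/m$. □

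**Remark 2.** Let $\Gamma$ be the last factor in Theorem 4.2 or 4.3, and take the constant there to satisfy $C\ge32$. Choose
$$\alpha=\frac{\epsilon}{2CmL^2\Gamma},\qquad\mu_{i,t}\le\alpha L .$$
We may assume $\epsilon<mL\operatorname{dist}(x_0,X^*)$, since otherwise $x_0$ is $\epsilon$-optimal. Under (2) this distance is at most $2\kappa r$, so the stepsize condition of case (b) holds. Once $T\ge2C\Gamma m^2L^2R^2/\epsilon^2$, we have $T\ge\Lambda d$ and the average error is at most $\epsilon$. The same then holds for the smallest expected error among the averaged points and, by convexity, for the expected error of their mean.

Take $p=q=1$, and use case (b) if $\kappa\le d$ and case (c) otherwise. The numbers of steps are
$$N_{\rm CIGF}=\mathcal O\Big(\big(m+d\min\{\kappa,d\}\big)\frac{m^2L^2R^2}{\epsilon^2}\Big),\qquad N_{\rm RIGF}=\mathcal O\Big(d\min\{\kappa,d\}\frac{m^2L^2R^2}{\epsilon^2}\Big).\tag{10}$$
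For $X=\mathbb R^d$ they hold with $\kappa=1$. For a ball, which is the feasible set of the experiments in [5], the factors in front of $m^2L^2R^2/\epsilon^2$ are $m+d$ and $d$. The factors stated in [5] are $md^2$ and $d^2$, although the stepsize rule given there for CIGF yields $md+d^2$.

**Remark 3.** With $p=d$ and $q=1$, case (c) gives (10) with $\min\{\kappa,d\}$ replaced by $1$, for every closed convex $X$. Postponing the projection is a known way to save computation in incremental methods [6]. Here it also saves function evaluations, since Section 5 shows that the factor $\min\{\kappa,d\}$ is necessary when $p=1$.

**Remark 4.** Lemma 4.1 contains a regret bound. Let $X=B(x_0,r)$, and let $f_0,\dots,f_{T-1}$ be any convex $L$-Lipschitz functions on $\mathbb R^d$ fixed in advance. Take $p=1$, $\alpha=r/(L\sqrt{dT})$ and $\mu\le\alpha L$. Then, for every $x\in X$,
$$\sum_{t<T}E\big[f_t(x_t)-f_t(x)\big]\le CLr\sqrt{dT}.$$
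For $T\ge1024d$ this follows from case (b) with $a(t)=t$. For smaller $T$ the trivial bound $2LrT$ suffices. For $T\ge d$ this order is optimal for two-point feedback [2]. It was attained in [9] with central differences.

## 5. Lower bounds

In this section we construct one problem on which no constant stepsize and no common smoothing parameter improve (10).

**Theorem 5.1.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d,\kappa\ge d_0$, $m\ge1$, $L,R>0$ and $0<\epsilon\le c_0mLR$. There is a problem (1) satisfying Assumption 1, with $X$ of aspect ratio at most $\kappa$ and $\operatorname{dist}(x_0,X^*)\le R$, for which the following holds. For any $\alpha>0$ and any common smoothing parameter $\mu>0$, put*
$$V=\min\big\{d,\ \kappa+(\mu dmL/\epsilon)^2\big\}.$$
*Then $EF(x_t)-F^*>\epsilon$*

(a) *for RIGF, whenever $t\le c_0Vd\,m^2L^2R^2/\epsilon^2$;*

(b) *for CIGF, whenever $m$ divides $t$ and $t\le c_0(m+Vd)\,m^2L^2R^2/\epsilon^2$.*

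The proof uses the following form of Hajek's drift estimate [4].

**Lemma 5.2.** *Let $Y_t\ge0$ be adapted and satisfy $Y_{t+1}\le(Y_t+\alpha\xi_t)_+$. Suppose that $E[e^{|\xi_t|/\sigma}\mid\mathcal F_t]\le2$ for some $\sigma\ge1$, and that $E[\xi_t\mid\mathcal F_t]\le-1/3$ on $\{Y_t>0\}$. Then, with $\lambda=1/(48\sigma^2)$,*
$$Ee^{\lambda Y_t/\alpha}\le e^{-\lambda t/6}Ee^{\lambda Y_0/\alpha}+12/\lambda .$$

*Proof.* Use $e^{\lambda\xi}\le1+\lambda\xi+\frac12\lambda^2\xi^2e^{\lambda|\xi|}$ and $\xi^2\le8\sigma^2e^{|\xi|/(2\sigma)}$. On $\{Y_t>0\}$ they give
$$E[e^{\lambda\xi_t}\mid\mathcal F_t]\le1-\lambda/3+8\lambda^2\sigma^2=1-\lambda/6 .$$
On $\{Y_t=0\}$, the conditional expectation of $e^{\lambda Y_{t+1}/\alpha}$ is at most $2$. Since $e^{a_+}\le1+e^a$, we obtain $Ee^{\lambda Y_{t+1}/\alpha}\le(1-\lambda/6)Ee^{\lambda Y_t/\alpha}+2$. Iterating proves the lemma. □

*Proof of Theorem 5.1.* By rescaling, assume $L=3$ and $R=2$. Put $\rho=C_*\epsilon/m$, where the absolute constant $C_*$ is fixed at the end. We take $c_0$ small enough that $\rho\le1$.

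*The problem.* Let
$$\ell=\lfloor\min\{\kappa,d\}/240\rfloor,\qquad n=d-\ell-3,\qquad\theta=\frac1{30\ell}.$$
Write $x=(\tau,y,z,v,w)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^n\times\mathbb R\times\mathbb R$, and denote the corresponding blocks of $u_t$ by $u_\tau,u_y,u_z,u_v,u_w$. Let $\mathcal Q=[-2/\sqrt\ell,2/\sqrt\ell]^\ell$, and let $\mathcal P$ be the convex hull of $\mathcal Q$ and the unit ball of $\mathbb R^\ell$. Then $\mathcal P\subseteq B(0,2)$. Define
$$D=\{(\tau,y):0\le\tau\le1,\ y\in\theta\tau\mathcal P\},\qquad X=D\times\{\|z\|\le1\}\times[-1,1]^2 .$$
The set $X$ contains the ball of radius $\theta/4$ about $(\frac12,0,0,0,0)$ and lies in the concentric ball of radius $2$. Its aspect ratio is thus at most $240\ell\le\kappa$.

Let $a_i=\rho$ for the last $m'=\lfloor m/8\rfloor$ agents and $a_i=0$ for the others. Put $N(z)=\sqrt{\|z\|^2+\rho^2}$, $h(v)=\max\{v/3,-v\}$ and
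$$f_i(x)=\tau+\frac1{\sqrt\ell}\sum_{j=1}^\ell\Big(|y^{(j)}|-\frac{2\theta\tau}{\sqrt\ell}\Big)_++N(z)+h(v-a_i)+\rho|w| .$$
These functions are convex and $3$-Lipschitz, and their slopes in $\tau$ lie in $[1-2\theta,1]$. The function $\sum_ih(v-a_i)$ decreases for $v<0$ and has slope at least $m/6$ for $v>0$. Hence the origin is optimal, and on $X$,
$$F(x)-F^*\ge m\big(N(z)-\rho+v_+/6+\rho|w|\big).\tag{11}$$
We start from $x_0=(0,0,z_0,\rho,1)$ with $\|z_0\|=\rho$.

The block $(\tau,y)$ will keep the oracle noisy. Then $z$ rules out large stepsizes, $v$ penalizes the cyclic order, and $w$ makes small stepsizes slow. Grouping equal components to slow down a cycle is an idea from the examples in [7].

*Step 1: the size of the oracle.* Put
$$\beta=\max\big\{\sqrt\ell,\ \min\{\mu d/\rho,\sqrt d\}\big\}.$$
Each summand of $f_i$ contributes a nonnegative amount to $b_t$. The linear term contributes $0$, and the sum over $j$ at most $\sqrt\ell+1$. Since $\nabla^2N\preceq I/\rho$, the term $N$ contributes at most $\min\{\mu n/(2\rho),\sqrt n\}$. The last two terms contribute at most $1$ each. Thus $b_t\le5\beta$. By Lemma 2.1(iii), $E[s_t^2\mid\mathcal F_t]\le34\beta^2$, and $s_t/\beta$ is conditionally sub-Gaussian with an absolute constant.

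Suppose $\|z\|\le\rho$, and put $A=N(z)+\mu\langle\nabla N(z),u_z\rangle$. Then
$$N(z+\mu u_z)^2-A^2=\mu^2\Big(\|u_z\|^2-\frac{\langle z,u_z\rangle^2}{N(z)^2}\Big)\ge\frac{\mu^2\|u_z\|^2}2,$$
and so
$$N(z+\mu u_z)-A\ge\frac{\mu^2\|u_z\|^2}{4(2\rho+\mu\|u_z\|)}.$$
Taking expectations gives
$$b_t\ge c\min\{\mu d/\rho,\sqrt d\}\qquad\text{whenever }\|z_t\|\le\rho.\tag{12}$$

*Step 2: the projection returns the iterate to a kink.* We claim that, for an absolute constant $c_1>0$,
$$P\big(\|z_t\|\le\rho,\ b_t<c_1\beta\big)\le\eta\qquad\text{for all }t,\tag{13}$$
where $\eta\to0$ as $d_0\to\infty$, uniformly in all other parameters. If $\beta>\sqrt\ell$, this follows from (12). So assume $\beta=\sqrt\ell$.

Let $u'=(u_\tau,u_y)$. Testing the projection onto $D$ at the origin gives
$$(\tau_{t+1}-\tilde\tau_{t+1})\tau_{t+1}\le\langle\tilde y_{t+1}-y_{t+1},y_{t+1}\rangle\le\alpha|s_t|\,\|u'\|\cdot2\theta\tau_{t+1}.$$
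Hence $\tau_{t+1}\le(\tau_t+\alpha\xi_t)_+$ with $\xi_t=-s_tu_\tau+2\theta|s_t|\|u'\|$. By Step 1,
$$E[\xi_t\mid\mathcal F_t]\le-1+2\theta+2\theta\sqrt{34\ell(\ell+1)}\le-\tfrac13 .$$
The variables $s_t/\beta$, $u_\tau$ and $\theta\|u'\|$ are sub-Gaussian with absolute constants. Lemma 5.2 therefore applies with $\sigma=C\sqrt\ell$, and it yields
$$P(\tau_t>\alpha\ell^{5/4})\le C\ell e^{-c\ell^{1/4}}.$$
With the other coordinates of $u_t$ fixed, $s_t$ increases in $u_\tau$ with slope at least $1/2$. Thus $P(|s_t|<\ell^{-1/8})\le2\ell^{-1/8}$. By these two bounds and the law of large numbers, the event
$$\max\{\tau_t,\tau_{t+1}\}\le\alpha\ell^{5/4},\quad|s_t|\ge\ell^{-1/8},\quad\|u_y\|\le1.1\sqrt\ell,\quad\|u_y\|_1\ge0.7\ell\tag{14}$$
has probability tending to $1$ as $\ell\to\infty$, uniformly in the other parameters.

Assume (14). Let $y'$ be the projection of $\tilde y_{t+1}$ onto the cube $\theta\tau_{t+1}\mathcal Q$, and put $e=\tilde y_{t+1}-y'$. Then
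$$\|e+\alpha s_tu_y\|=\|y_t-y'\|\le\alpha\ell^{1/4}\le\ell^{-1/8}\alpha|s_t|\sqrt\ell .$$
For large $\ell$, it follows that $e\ne0$ and $\|e\|_1\ge\frac12\sqrt\ell\,\|e\|$. Therefore
$$\langle e,y'\rangle=\theta\tau_{t+1}\frac{2\|e\|_1}{\sqrt\ell}=\max_{y\in\theta\tau_{t+1}\mathcal P}\langle e,y\rangle .$$
So $y'$ is also the projection of $\tilde y_{t+1}$ onto the section $\theta\tau_{t+1}\mathcal P$ of $D$. That is, $y'=y_{t+1}$.

The vector $e$ has at least $\|e\|_1^2/\|e\|^2\ge\ell/4$ nonzero coordinates. At each of them, $|y^{(j)}_{t+1}|=2\theta\tau_{t+1}/\sqrt\ell$, so the corresponding summand of $f_i$ is at its kink. It then contributes at least $1/\sqrt{2\pi\ell}$ to $b_{t+1}$, whatever the value of $\mu$. Hence $b_{t+1}\ge\sqrt\ell/11$. At $t=0$ all $\ell$ summands are at their kinks. This proves (13).

*Step 3: large stepsizes.* We show that there is an absolute constant $C_2$ such that
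$$\alpha\ge\frac{C_2\rho}{\beta^2d}\quad\Longrightarrow\quad E[N(z_t)-\rho]\ge c\rho\ \text{ for all }t.\tag{15}$$
Put $\gamma=\alpha^2\beta^2d/\rho^2$, so that $\alpha/\rho\le\gamma/C_2$. Let $\gamma_0$ be a small absolute constant chosen below. Note that $\|z_{t+1}\|=\min\{1,\|\tilde z_{t+1}\|\}$.

Suppose first that $\gamma\le\gamma_0$, and let $Y_t=(1-\|z_t\|^2/\rho^2)_+$. If $\|z_t\|\le\rho$, then $Y_{t+1}=(Y_t+I_t-J_t)_+$, where
$$I_t=\frac{2\alpha s_t\langle z_t,u_z\rangle}{\rho^2},\qquad J_t=\frac{\alpha^2s_t^2\|u_z\|^2}{\rho^2}.$$
By Lemma 2.1(i) and Step 1,
$$E[I_t\mid\mathcal F_t]\le2\gamma/C_2,\qquad E[(I_t-J_t)^2\mid\mathcal F_t]\le C\gamma(1/d+\gamma).$$
As in Lemma 2.1(iv), $E[s_t^2\|u_z\|^2\mid\mathcal F_t]\ge(n-2)b_t^2$. Hence $E[J_t\mid\mathcal F_t]\ge c_2\gamma$ when $b_t\ge c_1\beta$, where $c_2=c_1^2/2$.

If $\|z_t\|>\rho$, then $Y_t=0$ and $Y_{t+1}\le2\alpha|s_t\langle z_t,u_z\rangle|/(\rho\|z_t\|)$. The conditional second moment of this bound is at most $C\gamma/d$. Combining the two cases with (13) and $Y_t^2\le Y_t\le1$, we obtain
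$$EY_{t+1}^2\le(1-2c_2\gamma)EY_t^2+\gamma\Big(2c_2\eta+\frac4{C_2}+\frac Cd+C\gamma_0\Big).$$
Choose $\gamma_0$ small and $C_2,d_0$ large, so that $2c_2\gamma_0\le1$ and the last bracket is at most $c_2/2$. Since $Y_0=0$, induction gives $EY_t^2\le1/4$. Thus $P(\|z_t\|>\rho/2)\ge5/9$, and (15) holds.

Now suppose that $\gamma>\gamma_0$. By (13), with probability at least $1-\eta$, either $b_t\ge c_1\beta$ or $\|z_t\|>\rho$. In the first case, with conditional probability at least $1/2$, we have $s_t\ge c_1\beta/2$ and the component of $u_z$ orthogonal to $z_t$ has norm at least $\sqrt d/2$. Then $\|\tilde z_{t+1}\|\ge c_1\sqrt{\gamma_0}\,\rho/4$. In the second case, with conditional probability at least $1/2$, the whole line $z_t+\mathbb Ru_z$ has distance at least $\rho/2$ from the origin. Hence $P(\|z_{t+1}\|\ge c\rho)\ge(1-\eta)/2$. Since $\|z_0\|=\rho$, (15) holds again.

From now on we assume
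$$\alpha<\frac{C_2\rho}{\beta^2d}.\tag{16}$$

*Step 4: the cyclic order.* Consider CIGF with $\alpha\ge56\rho/m$. For $a\in\{0,\rho\}$, the process $Y_t=(a-v_t)_+$ satisfies $Y_{t+1}\le(Y_t+\alpha s_tu_v)_+$. If $Y_t>0$ and $a\le a_{i_t}$, then
$$E[s_tu_v\mid\mathcal F_t]=(h^\mu)'(v_t-a_{i_t})\le(h^\mu)'(0)=-\tfrac13 .$$
We use Lemma 5.2 twice, with $\sigma=C\beta$. With $a=0$, it gives $Ee^{\lambda(-v_t)_+/\alpha}\le13/\lambda$ for all $t$. With $a=\rho$, applied over the last $m'$ steps of a cycle, it then gives, for $k\ge1$,
$$Ee^{\lambda(\rho-v_{km})_+/\alpha}\le e^{\lambda(\rho/\alpha-m'/6)}\frac{13}\lambda+\frac{12}\lambda\le\frac{25}\lambda .$$
Here we used $m'\ge7\rho/\alpha-1\ge6\rho/\alpha$, where $\rho/\alpha\ge1$ by (16) for large $d_0$. Jensen's inequality, (16) and $\beta^2\le d$ yield
$$E(\rho-v_{km})_+\le C\alpha\beta^2\log(C\beta)\le\frac{C\rho\log d}{d}\le\frac\rho2 .$$
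Thus $Ev_{km}\ge\rho/2$ for every $k\ge0$.

*Step 5: small stepsizes.* We have $|E[s_tu_w\mid\mathcal F_t]|\le\rho$ and $E(s_tu_w)^2\le C\beta^2$. The proof of Lemma 3.1, applied to the coordinate $w$, gives
$$\big(E(w_t-1)^2\big)^{1/2}\le2\alpha\rho t+C\alpha\beta\sqrt t .$$
If $t\le1/(8\alpha\rho)$, then (16) bounds the right side by $\frac14+C/\sqrt d\le\frac12$. Hence $E|w_t|\ge1/2$.

Under (16), this range includes all $t\le c\beta^2d/\rho^2$. If also $\alpha<56\rho/m$, it includes all $t\le c(m+\beta^2d)/\rho^2$.

Steps 3–5 cover all stepsizes. By (11), they show that $EF(x_t)-F^*\ge c_3m\rho$ for RIGF when $t\le c\beta^2d/\rho^2$, and for CIGF when $m$ divides $t$ and $t\le c(m+\beta^2d)/\rho^2$. The constant $c_3$ does not depend on $C_*$, so we may take $C_*=2/c_3$. Then $c_3m\rho=2\epsilon$ and $\beta^2\ge cV$. Taking $c_0$ small enough completes the proof. □

**Remark 5.** Since $V\ge\min\{\kappa,d\}$, Theorem 5.1 matches both bounds in (10). In its range, and with the best constant parameters, the worst-case complexity of CIGF exceeds that of RIGF by a factor of order
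$$1+\frac m{d\min\{\kappa,d\}}.$$
In particular, the two orders have the same complexity up to constants when $m\le d$.

**Remark 6.** The largest smoothing parameter allowed in [5] is $\mu=\epsilon/(3\sqrt d\,mL)$. For this value $V\ge d/9$, so the factor $d^2$ does occur. For bounded $\kappa\ge d_0$, Theorem 5.1 shows that the complexity of RIGF can be linear in $d$ only if $\mu=\mathcal O(\epsilon/(dmL))$. This is the scale used in Remark 2.

## 6. Conclusions

For convex, globally Lipschitz components, a constant stepsize $\alpha$ and smoothing parameters at most $\alpha L$, an order fixed in advance cannot by itself produce the factor $d^2$. That factor can be forced by a larger smoothing parameter, or by projecting onto a thin feasible set at every step. An order that observes the iterate costs at most a logarithm of the number of agents. Together, (10) and Theorem 5.1 determine the worst-case complexities of CIGF and RIGF up to absolute constants in the range of that theorem.

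The lower bounds concern the expected error of individual iterates with a common smoothing parameter, and they do not cover averaged outputs. We have not treated diminishing stepsizes, and the factor $\log\log m$ in Remark 1 remains open.
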